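# The number of likelihood roots for the bivariate Poisson distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator for the bivariate Poisson distribution is computed from a scalar equation due to Holgate. We ask how fast the number of its admissible roots can grow. Let $a\ge b>0$ be the two sample means, and let $T$ be the sample size plus the sum of all counts. Among samples with $b\le1$, the largest number of roots has exact order $(ab)^{1/4}$ as $ab\to\infty$, and exact order $\log T$ as $T\to\infty$. The same holds for the number of local maxima of the likelihood. In contrast, for each sufficiently large fixed $b$, the number of roots is bounded uniformly in $a$ and in the sample size.

## Introduction

Pairs of positively correlated counts are common in medicine, insurance and sport, and the bivariate Poisson distribution (BPD) is their standard model (see Kocherlakota and Kocherlakota (1992) [7]). Holgate (1964) [5] reduced its three likelihood equations to one equation, $\bar R=1$, for the covariance. Kawamura (1984) [6] studied the computation of the estimator.

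Novoa-Muñoz (2018) [10] constructed bootstrap goodness-of-fit tests for the BPD and computed the estimator by applying Newton's method to $\bar R=1$. A test of fit must handle data that need not resemble the model. It is therefore natural to ask how many roots the equation can have, and what feature of the data controls that number.

For other models there are several answers. The negative binomial equation has at most one root (Levin and Reeds (1977) [8]). The equation for a normal correlation with known variances has at most three (see Small, Wang and Yang (2000) [11]). Gaussian mixture likelihoods can have arbitrarily many critical points (Améndola, Drton and Sturmfels (2016) [2]). For the BPD we know of no published study of the growth of this number. Clearing denominators gives only a bound linear in the total count.

The aim of this text is to find the true orders of growth when one count has mean at most one. Write $a\ge b>0$ for the sample means, and $T$ for the sample size plus the sum of all counts. We prove the following.

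* For $b\le1$, the largest number of roots has exact order $(ab)^{1/4}$ as $ab\to\infty$. The upper bound holds whenever $b$ is bounded, with a constant depending on the bound. In particular, the means alone always limit the number of roots.
* For $b\le 1$, the largest number of roots has exact order $\log T$ as $T\to\infty$. Here too the upper bound holds whenever $b$ is bounded.
* Some restriction on $b$ is necessary in the first statement. For every sufficiently large fixed $b$, the number of roots stays bounded as $a\to\infty$.

The starting point is that Holgate's equation equates two Stieltjes transforms. One belongs to a mixture of zeros of Laguerre polynomials, and the other to the law of Marchenko and Pastur (1967) [9]. Many roots therefore mean that these zeros form an accurate quadrature rule.

Several tools are classical. Wilson (1970) [13] showed that positive quadrature of degree $d$ on equally spaced points requires order $d^2$ points, and this phenomenon underlies the exponent $1/4$. Our upper bound adapts the Chebyshev–Markov–Stieltjes separation argument (Szegő (1975) [12], §3.41) using rational Chebyshev functions (Borwein and Erdélyi (1995) [4]). The construction of small samples is a problem of Hilbert–Kamke type (see Arkhipov (1984) [3]), which we solve directly.

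Section 1 contains definitions and preliminary results. Sections 2 and 3 treat given means and given total count. Section 4 presents a numerical example, and Section 5 treats large $b$.

## 1. Preliminary results and definitions

### 1.1. Notation

* $\mathbb N_0=\{0,1,2,\dots\}$ and $\Theta=\{\theta\in\mathbb R^3:0<\theta_3<\min(\theta_1,\theta_2)\}$.
* $\delta_r$ is the unit mass at $r$, and $f_-=\max(-f,0)$.
* $\omega$ is the probability measure $\frac2\pi\sqrt{1-u^2}\,du$ on $[-1,1]$.
* $U_j$ are the Chebyshev polynomials of the second kind. They are orthonormal for $\omega$, satisfy $|U_j|\le j+1$ on $[-1,1]$, and have generating function $(1-2u\rho+\rho^2)^{-1}$.
* $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 1.2. The distribution and its likelihood equation

For $\theta\in\Theta$ put $\alpha=\theta_1-\theta_3$ and $\beta=\theta_2-\theta_3$. The BPD has probabilities
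$$P(x,y;\theta)=e^{-\alpha-\beta-\theta_3}\frac{\alpha^x\beta^y}{x!\,y!}\,\Lambda_{x,y}\Big(\frac{\theta_3}{\alpha\beta}\Big),\qquad \Lambda_{x,y}(z)=\sum_{j\ge0}\binom xj\binom yj j!\,z^j,$$
with $P=0$ at negative arguments.

**Definition 1.1.** Let $Q$ be a finitely supported distribution on $\mathbb N_0^2$, with coordinates ordered so that its means satisfy $a\ge b>0$. Put
$$\bar R(t)=\sum_{x,y}Q(x,y)\frac{P(x-1,y-1;a,b,t)}{P(x,y;a,b,t)}.$$
A *root* is a solution $t\in(0,b)$ of $\bar R(t)=1$. We write $N(Q)$ for the number of distinct roots, and $M(a,b)$ for the supremum of $N(Q)$ over all such $Q$ with means $a,b$.

A sample is identified with its empirical distribution. If it has size $n$, we put $T=n(1+a+b)$.

### 1.3. Preliminary results

For $x\ge y\ge1$, let $Z(x,y)=Z(y,x)$ be the set of zeros $0<r_1<\dots<r_y$ of the Laguerre polynomial $L_y^{(x-y)}$. Put $Z(x,y)=\emptyset$ if $xy=0$. Comparing coefficients gives
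$$\Lambda_{x,y}(z)=\prod_{r\in Z(x,y)}(1+rz).$$
In particular, the $r_i$ are the zeros of a monic integer polynomial.

**Lemma 1.2.** *Let $x\ge y\ge1$.*

*(a) $\sum r_i=xy$, $\ \sum 1/r_i\le y$, and $|r_i-x|\le3\sqrt{xy}$. In particular $r_i\le4x$.*

*(b) If $y\ge2$ and $W$ is an interval of length at most $\sqrt{xy}/2$, then $\sum_{r_i\notin W}r_i\ge xy/288$.*

*(c) If $x\ge4y$, replacing $x$ by $x+1$ increases each $r_i$ by at least $1/2$.*

*(d) For fixed $y$ and $x\to\infty$, the numbers $(r_i-x)/\sqrt x$ converge to the zeros of the Hermite polynomial $He_y$.*

**Proof.** By the Laguerre recurrence, the $r_i$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $x-y+2j-1$, $1\le j\le y$, and its off-diagonal entries are $\sqrt{j(j+x-y)}$, $1\le j<y$.

This gives (d), and Gershgorin's theorem gives the bound on $|r_i-x|$. The coefficients of $\Lambda_{x,y}$ give $\sum r_i=xy$ and $\sum1/r_i=y/(x-y+1)$.

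In (c), the diagonal increases by $1$ and each off-diagonal entry by at most $\frac12\sqrt{y/x}\le\frac14$. Weyl's inequality applies.

For (b), let $r,r'$ be independent, each equal to $r_i$ with probability $r_i/(xy)$. Newton's identities give mean $x+y-1$ and variance $(x-1)(y-1)$. Hence
$$xy/2\le E(r-r')^2\le xy/4+72\,xy\Pr(r\notin W).\qquad\square$$

Throughout, we use the variables
$$s=\frac{(a-t)(b-t)}t,\qquad \rho=\frac t{\sqrt{ab}},\qquad u=\frac{a+b-r}{2\sqrt{ab}}.$$
As $t$ runs over $(0,b)$, $s$ decreases from $\infty$ to $0$, and the fitted correlation $\rho$ increases from $0$ to $\sqrt{b/a}$. Functions and measures in $r$ are also regarded as functions and measures in $u$. The interval $|u|\le1$ is $[r_-,r_+]$, where $r_\pm=(\sqrt a\pm\sqrt b)^2$. Define
$$\nu=\sum_{x,y}Q(x,y)\sum_{r\in Z(x,y)}\delta_r,\qquad d\mu=\frac{ab}r\,d\omega .$$
The measure $\mu$ is a multiple of a Marchenko–Pastur law. The mass of $\nu$ is at most $b$.

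**Proposition 1.3.** *We have $\int d\mu=b$, $\int r\,d\mu=ab$ and $\int\frac r{r+s}d\mu=t$. Moreover,*
$$\bar R(t)-1=\frac1t\int\frac{r}{r+s}\,d(\nu-\mu)=\frac1{ab}\int\frac{r\,d(\nu-\mu)}{1-2u\rho+\rho^2}.\tag{1}$$
*The stationary points in $\Theta$ of the log-likelihood $\sum Q(x,y)\log P(x,y;\theta)$ are the points $(a,b,t)$ with $t$ a root. Such a point is a strict local maximum if $\bar R-1$ changes from positive to negative at $t$.*

**Proof.** Since $\Lambda'_{x,y}=xy\,\Lambda_{x-1,y-1}$,
$$\bar R(t)=\int\frac{r\,d\nu}{(a-t)(b-t)+rt}.$$
The denominator equals both $t(r+s)$ and $ab(1-2u\rho+\rho^2)$. With $\mu$ in place of $\nu$, the integral is $\int(1-2u\rho+\rho^2)^{-1}d\omega=1$. This proves (1) and the third identity for $\mu$. The first two follow as $t\to b$ and $t\to0$.

With $z=\theta_3/(\alpha\beta)$, the log-likelihood is, up to a constant,
$$-\alpha-\beta-z\alpha\beta+a\log\alpha+b\log\beta+\int\log(1+rz)\,d\nu .$$
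For fixed $z$ it is strictly concave in $(\log\alpha,\log\beta)$. Its maximum is at $\theta=(a,b,t)$, where $s=1/z$. The derivative of that maximum with respect to $\log z$ is $t(\bar R(t)-1)$. $\square$

Thus $k$ sign changes of $\bar R-1$ give at least $\lfloor k/2\rfloor$ strict local maxima.

**Lemma 1.4.** *At most one root satisfies $\rho^2\ge b/(1+b)$.*

**Proof.** The function $\int\frac r{r+s}d\nu-t$ has $s$-derivative
$$\frac{\rho^2}{1-\rho^2}-\int\frac{r\,d\nu}{(r+s)^2}.$$
In the stated range the first term is at least $b$. The integral is less than $b$, because $\int r^{-1}d\nu\le b$ by Lemma 1.2(a). The function is therefore strictly monotone there. $\square$

## 2. Number of roots for given means

### 2.1. Lower bound

Let $I=[r_-,r_+]\cap\mathbb Z$. We first show that a polynomial of low degree which is nonnegative on $I$ is mostly nonnegative between these points.

**Lemma 2.1.** *Suppose $\pi(d+2)\le(ab)^{1/4}$. If a polynomial $p$ of degree at most $d$ is nonnegative on $I$, then $\int p_-\,d\omega\le\frac14\int|p|\,d\omega$.*

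**Proof.** Put $u=\cos\phi$ and $f(\phi)=p\sin^2\phi$. This is an even trigonometric polynomial of degree at most $d+2$.

The points of $I$ divide $[0,\pi]$ into arcs at whose ends $f\ge0$. The length $\ell$ of each arc satisfies
$$2\ell^2/\pi^2\le1-\cos\ell\le1/(2\sqrt{ab}),$$
so $\ell\le1/(2d+4)$. On each arc, $f_-$ is at most half the integral of $|f'|$ over that arc. The $L^1$ Bernstein inequality (Zygmund (1959) [14], Chapter X) now gives
$$\int_0^\pi f_-\le\frac1{4(d+2)}\int_0^\pi|f'|\le\frac14\int_0^\pi|f|.\qquad\square$$

**Theorem 2.2.** *Let $b\le1$, $k\ge1$ and $(ab)^{1/4}\ge\pi(k+4)$. For any $0<t_1<\dots<t_k<b$, there is a $Q$ with means $a,b$ whose roots are exactly $t_1,\dots,t_k$, all simple. If $a$, $b$ and the $t_j$ are rational, $Q$ can be taken to be a sample.*

**Proof.** Let $s_j$ correspond to $t_j$, and put $w(r)=\prod_j(r+s_j)^{-1}$. Since $\sqrt{b/a}\le\pi^{-2}(k+4)^{-2}$, we have $(r_+/r_-)^{k+2}<2$. Thus $w/r$ and $w/\{r(r+s)\}$ vary on $[r_-,r_+]$ by a factor less than $2$. By Lemma 2.1,
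$$\int pw\,d\mu>0,\qquad\int\frac{pw}{r+s}\,d\mu>0\quad(s>0)\tag2$$
for every nonzero polynomial $p$ of degree at most $k+2$ that is nonnegative on $I$.

Consider the nonnegative measures $\nu$ on $I$ for which $\lambda=w\cdot(\nu-\mu)$ annihilates all polynomials of degree at most $k+1$. By partial fractions, this condition is equivalent to
$$\int d\nu=b,\qquad\int r\,d\nu=ab,\qquad\int\frac{r\,d\nu}{r+s_j}=t_j\quad(1\le j\le k).\tag3$$
These measures form a bounded polytope, which is nonempty by (2) and Farkas' lemma.

Choose a vertex $\nu$ minimizing $\int r^{k+2}w\,d\nu$. Linear programming duality supplies a monic polynomial $p$ of degree $k+2$ that is nonnegative on $I$ and zero on the support of $\nu$.

Put $E(s)=\int(r+s)^{-1}d\lambda$. For every polynomial $f$ of degree at most $k+2$, division by $r+s$ gives
$$\int\frac{f(r)}{r+s}\,d\lambda=f(-s)E(s).$$
For $f=p$ the left side is negative by (2), so $E(s)\ne0$ for all $s>0$. For $f=r/w$ we obtain
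$$\int\frac r{r+s}\,d(\nu-\mu)=-sE(s)\prod_j(s_j-s).$$

Finally, let $Q$ have independent coordinates, the first with law $\nu/b$ and the second Bernoulli with mean $b$. Its means are $a,b$. Since $Z(x,1)=\{x\}$, its associated measure is $\nu$, and (1) proves the claim about the roots. If the data in (3) are rational, so is the vertex. $\square$

**Remark 2.3.** Sign changes persist under small perturbations. By the strong law, samples from this $Q$ almost surely have at least $k$ roots for all large $n$.

### 2.2. Upper bound

We now turn roots into test functions. Fix $\rho_0<1$, and take an odd number $k$ of distinct roots with correlations $\rho_1,\dots,\rho_k\le\rho_0$. Define
$$B(z)=z^3\prod_{j=1}^k\frac{z-\rho_j}{1-\rho_jz},\qquad\Psi(u)=\frac{(1-B(z))^2}{2B(z)(u^2-1)},\qquad u=\frac{z+z^{-1}}2 .$$
We have $B(1/z)=1/B(z)$ and $B(\pm1)=1$. Hence $\Psi$ is rational in $u$ and is $O(u)$ at infinity. Its only finite poles are simple ones at $u_j=(\rho_j+\rho_j^{-1})/2$.

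Write $B(e^{i\phi})=e^{i\vartheta(\phi)}$. With constants depending on $\rho_0$,
$$\Psi(\cos\phi)=\frac{1-\cos\vartheta(\phi)}{\sin^2\phi},\qquad ck\le\vartheta'(\phi)=3+\sum_j\frac{1-\rho_j^2}{|e^{i\phi}-\rho_j|^2}\le Ck.\tag4$$
Call $\xi=\cos\phi$, $0<\phi<\pi$, a *node* if $B(e^{i\phi})=1$. Nodes are double zeros of $\Psi$, and every subarc of $(0,\pi)$ of length $C/k$ contains one. For nodes $\xi\le\xi'$ put
$$F_{\xi\xi'}(u)=\frac{\Psi(u)}{(u-\xi)(u-\xi')}.$$

**Lemma 2.4.** *(a) $\int rF_{\xi\xi'}\,d\nu=ab\int F_{\xi\xi'}\,d\omega$. This is zero if $\xi<\xi'$ and positive if $\xi=\xi'$.*

*(b) $\Psi\ge0$ whenever $r>0$.*

*(c) Let $\varepsilon>0$. If $r>0$ and $|u|\ge1+\varepsilon$, then $rF_{\xi\xi'}\ge ce^{ck}\min(r,a)$, where $c=c(\rho_0,\varepsilon)$.*

**Proof.** (a) By partial fractions, $F_{\xi\xi'}$ is a linear combination of the functions $(1-2u\rho_j+\rho_j^2)^{-1}$. The equality thus follows from (1). Positivity for $\xi=\xi'$ follows from (4).

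For $\zeta=(z+z^{-1})/2$ with $0<|z|<1$, the Poisson integral formula gives
$$\int\frac{\Psi\,d\omega}{\zeta-u}=\frac2\pi\int_0^\pi\frac{1-\operatorname{Re}B(e^{i\phi})}{\zeta-\cos\phi}\,d\phi=\frac{4z(1-B(z))}{1-z^2}.$$
Let $\zeta$ approach a node $\xi$ vertically. Dominated convergence yields $\int\Psi\,(\xi-u)^{-1}d\omega=0$. Subtracting this identity at two distinct nodes completes (a).

(b) For $|u|\le1$, use (4). Otherwise take $z$ real with $|z|<1$. The condition $r>0$ forces either $z<0$ or $z>\sqrt{b/a}>\max_j\rho_j$. Since $k$ is odd, $B(z)>0$ in both cases.

(c) Now $|z|$ is bounded away from $1$. Each fractional factor of $B$ has modulus at most $(|z|+\rho_j)/(1+|z|\rho_j)$. This is at most some $q=q(\rho_0,\varepsilon)<1$, and also at most $|z|+\sqrt{b/a}$. Therefore
$$0<B(z)\le|z|^3\big(|z|+\sqrt{b/a}\big)q^{k-1},\qquad 1-B(z)\ge c.$$
Since $0<(u^2-1)(u-\xi)(u-\xi')\le4z^{-4}$, we get
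$$F_{\xi\xi'}\ge cq^{-k}\frac{|z|}{|z|+\sqrt{b/a}}.$$
If $z>0$, the last fraction exceeds $1/2$. If $z<0$, it is at least $a/r$, because $r\ge a+\sqrt{ab}/|z|$. $\square$

**Theorem 2.5.** *For every $\bar b\ge1$ there is a constant $C(\bar b)$ such that, whenever $b\le\bar b$ and $a\ge b$,*
$$M(a,b)\le C(\bar b)\max\{1,(ab)^{1/4}\}.$$

**Proof.** Constants here depend on $\bar b$. Put $\psi=\min\{1,(ab)^{-1/4}\}$. We may assume $N(Q)\ge3$. By Lemma 1.4 we can select an odd number $k\ge N(Q)-2$ of roots with $\rho\le\rho_0=\sqrt{\bar b/(1+\bar b)}$. We suppose that $k\psi$ exceeds a large constant and derive a contradiction.

The arc $\pi-\psi\le\phi\le\pi-\psi/2$ corresponds to an $r$-interval of length at most $1$ inside $[a,4a]$. Call a pair $(x,y)$ *small* if $\min(x,y)\le1024\bar b$.

For given $y$ and $i$, Lemma 1.2(c) allows at most $3y+3$ values $x\ge y$ for which $r_i$ lies in this interval. So the interval contains at most $C$ zeros of small pairs. Since $k\psi$ is large, the arc contains consecutive nodes $\xi<\xi'$ with no such zero in $[\xi,\xi']$.

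Put $F=F_{\xi\xi'}$, and let $\phi_1,\phi_2$ be the angles of the two nodes. Between them, (4) gives $1-\cos\vartheta\le Ck^2|\phi-\phi_1||\phi-\phi_2|$, while $\sin\phi\ge c\psi$. Hence
$$|F|\le Ck^2\psi^{-4}\le Ck^6\quad\text{on }[\xi,\xi'].$$

Suppose a pair $x\ge y$ has a zero in $[\xi,\xi']$. Then it is not small, and $4x\ge a$. Thus $xy\ge256ab$, and the window $W=\{r:|u|<2\}$ has length $8\sqrt{ab}\le\sqrt{xy}/2$. Since $\min(r_i,a)\ge ar_i/(4x)$, Lemmas 1.2(b) and 2.4 give
$$\sum_{r\in Z(x,y)}rF\ge ay\,(ce^{ck}-Ck^6)>0 .$$
For every other pair, all terms of this sum are nonnegative.

But $\int rF\,d\nu=0$. Consequently $\nu$ has no atom in $[\xi,\xi']$, and $\Psi$ vanishes at all its atoms. Then $\int rF_{\xi\xi}\,d\nu=0$, contradicting Lemma 2.4(a). $\square$

**Corollary 2.6.** *For $0<b\le1$ and $a\ge b$,*
$$\pi^{-1}(ab)^{1/4}-5\le M(a,b)\le C\max\{1,(ab)^{1/4}\}.$$
*For rational means, the same bounds hold with the supremum restricted to samples.*

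## 3. Number of roots for a given total count

### 3.1. Upper bound

Theorem 2.2 does not limit the sample size. For samples of limited size there is a further, arithmetic, obstruction. Write $\nu_j=\int r^jd\nu$ and $\mu_j=\int r^jd\mu$.

**Lemma 3.1.** *For every sample there is a least $j\ge1$ with $\nu_j\ne\mu_j$. It satisfies $j\le C\log T$ and $|\nu_j-\mu_j|\ge n^{-2}$.*

**Proof.** Power sums of the elements of $Z(x,y)$ are integers, so $n\nu_i\in\mathbb Z$ for all $i$. By Proposition 1.3, the series $t=\sum_{i\ge1}(-1)^{i-1}\mu_iz^i$ solves $t=z(a-t)(b-t)$. Thus
$$\mu_1=ab,\qquad\mu_i=(a+b)\mu_{i-1}+\sum_{l=1}^{i-2}\mu_l\,\mu_{i-1-l}\quad(i\ge2).$$
At the first disagreement we therefore have $n^2\mu_j\in\mathbb Z$, which gives the last assertion.

Let $p$ be the least prime not dividing $n\cdot na\cdot nb$. This product is at most $T^3$, so Chebyshev's estimate for the product of primes gives $p\le C\log T$. We compute modulo $p$ with fractions whose denominators are prime to $p$.

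For each $Z(x,y)$, the multinomial theorem and Fermat's theorem give $\sum r^p\equiv(\sum r)^p\equiv\sum r$. Hence $\nu_p\equiv\nu_1$. On the other hand, Lagrange inversion gives
$$\mu_p=\sum_{l=0}^{p-1}\frac1p\binom pl\binom p{l+1}a^{p-l}b^{l+1}\equiv a^pb+ab^p\equiv2ab\not\equiv\mu_1 .$$
So the moments disagree at order $1$ or at order $p$. $\square$

**Theorem 3.2.** *For $0<\rho_0<1$, every sample with $b>0$ has at most*
$$C(\rho_0)(1+\log^+b)\log T$$
*roots with $\rho\le\rho_0$. If $b\le\bar b$, it has at most $C(\bar b)\log T$ roots altogether.*

**Proof.** The second statement follows from the first and Lemma 1.4. For the first, constants depend on $\rho_0$. Take an odd number $k$ of roots with $\rho\le\rho_0$. We may assume that $k$ exceeds a large multiple of $\log T$.

Put $\rho_*=(1+\rho_0)/2$, and define $\varepsilon$ by $1+2\varepsilon=(\rho_*+\rho_*^{-1})/2$. Choose a node with $|\xi|\le1/2$. By (4), $\int F_{\xi\xi}\,d\omega\le Ck^2$, so Lemma 2.4 gives
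$$\int_{|u|\ge1+\varepsilon}\min(r,a)\,d\nu\le CT^2k^2e^{-ck}.$$
Every atom of $\nu$ has mass at least $1/T$ and satisfies $\min(r,a)\ge1/T$, by Lemma 1.2(a). Hence there is no atom with $|u|\ge1+\varepsilon$.

By (1), $G(\rho)=\bar R-1$ is then analytic on $|\rho|\le\rho_*$. It is bounded there by $Cn$, because $\nu_1\le nab$. Its $i$th Taylor coefficient is $(ab)^{-1}\int rU_i(u)\,d(\nu-\mu)$.

With $j$ as in Lemma 3.1, the first nonzero coefficient has index $j-1$ and modulus $(ab)^{-(j+1)/2}|\nu_j-\mu_j|$. Jensen's formula gives
$$n^{-2}(ab)^{-(j+1)/2}\rho_*^{\,j-1}\prod_{i=1}^k\frac{\rho_*}{\rho_i}\le Cn.$$
Since $\rho_i\le\min(\rho_0,\sqrt{b/a})$, taking logarithms yields
$$k\{1+\log(a/b)\}\le C\{1+\log^+(ab)\}\log T.$$
It remains to use $\log^+(ab)\le\log(a/b)+2\log^+b$. $\square$

### 3.2. Lower bound

To attain this order we need integer measures with prescribed moments. For a signed measure $\lambda$ put $m_j(\lambda)=\int\binom{r-a}j\,d\lambda$.

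**Lemma 3.3.** *Let $a$ and $h>K\ge1$ be integers, and put $J=\{a+ih+l:0\le i,l\le K\}$. Let $e_0,\dots,e_K$ be integers with $|e_j|\le Lh^j$. There is an integer-valued signed measure $\lambda$ on $J$, of total variation at most $C^K(L+h)$, with $m_j(\lambda)=e_j$ for $0\le j\le K$.*

**Proof.** Work modulo $X^{K+1}$, with the submultiplicative norm $\|\sum c_jX^j\|=\sum|c_j|h^{-j}$. A measure $\lambda$ on $J$ corresponds to
$$\sum_jm_j(\lambda)X^j=\int(1+X)^{r-a}d\lambda.$$
Put $Y=(1+X)^h-1$, so that $\|Y\|\le2$. For $i+l\le K$, the polynomial $Y^iX^l$ corresponds to an integer measure on $J$ of total variation at most $2^K$.

Every polynomial $V$ has a unique expansion $\sum_{j\le K}\gamma_j(V)Y^j$. The series $hX=h\{(1+Y)^{1/h}-1\}$ has no constant term and has coefficients of modulus at most $1$. Hence $|\gamma_j(V)|\le2^K\|V\|$.

Start with $E_0=\sum e_jX^j$. Suppose $E_j$ has integer coefficients and is divisible by $X^j$. Write its coefficient of $X^j$ in base $h$:
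$$\gamma_j(E_j)h^j=\sum_{i=0}^jc_{ij}h^i,\qquad c_{jj}=\lfloor\gamma_j(E_j)\rfloor,\qquad0\le c_{ij}<h\quad(i<j).$$
Set
$$V_j=\sum_{i<j}c_{ij}Y^iX^{j-i},\qquad E_{j+1}=E_j-c_{jj}Y^j-V_j.$$
Then $E_{j+1}$ has integer coefficients and is divisible by $X^{j+1}$. Also $\|V_j\|\le2^K$ and
$$\gamma_j(E_j)=\gamma_j(E_0)-\sum_{i<j}\gamma_j(V_i).$$
Thus $|c_{jj}|\le C^K(L+1)$. The representation $E_0=\sum_{i\le j\le K}c_{ij}Y^iX^{j-i}$ gives the required measure. $\square$

**Theorem 3.4.** *For every $k\ge1$ there is a sample with $b=1$ and $T\le C^k$ for which $\bar R-1$ changes sign at least $k$ times in $(0,1)$.*

**Proof.** Put
$$K=3k+1,\qquad D=\operatorname{lcm}(1,\dots,K),\qquad h=DA^K,\qquad a=(Kh)^2,\qquad b=1.$$
Here $A$ is a large absolute integer, fixed at the end, and the constants in Steps 1–4 do not depend on it. Chebyshev's estimate gives $D\le C^K$. We have $J\subset I$. On $[r_-,r_+]$ we have $|r-a|+K\le3Kh$ and $3/4\le a/r\le5/4$.

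*Step 1: the numbers $m_j(\mu)$, $j\le K$, are integers.* By Vandermonde's identity it suffices to integrate $\binom ri$ for $i\le K$. The case $i=0$ gives $1$. For $i\ge1$, put $\zeta=r-a-1$. Then
$$\int\binom ri\,d\mu=\frac ai\int\binom{a+\zeta}{i-1}\,d\omega .$$
The integrand on the right is an integer combination of $1$ and the polynomials
$$\binom\zeta l=\frac\zeta l\prod_{q=1}^{l-1}\Big(\frac\zeta q-1\Big),\qquad 1\le l<K.$$
So its coefficient of $\zeta^m$ lies in $D^{-m}\mathbb Z$. Under $\omega$, the odd moments of $\zeta$ vanish, and the moment of order $2m$ is $a^m$ times a Catalan number. Since $D^2\mid a$, the claim follows.

*Step 2: a positive quadrature rule.* Let $p$ have degree at most $K$ and be nonnegative on $I$. Lemma 2.1 and expansion in the $U_j$ give
$$\int p\,d\mu\ge\frac14\int|p|\,d\omega\ge\frac{\max_{[r_-,r_+]}|p|}{4(K+1)^3}\ge\epsilon\sum_{r\in J}p(r),\qquad\epsilon=\frac1{4(K+1)^5}.$$
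Apply the theorems of Farkas and Carathéodory to the difference of the first and last expressions. We obtain a nonnegative measure $\nu^0$ on $I$ whose moments agree with those of $\mu$ through order $K$. It has at most $2(K+1)^2$ atoms, and mass at least $\epsilon$ at each point of $J$.

*Step 3: the sample.* The polynomial $f(\tau)=\cos(k\arccos(8\tau-3))=\sum_{i=0}^kf_i\tau^i$ has $|f_i|\le C^k$. It takes the values $\pm1$ alternately at $k+1$ points of $[1/4,1/2]$.

Put $\Gamma=(Kh)^k$. For $0\le i\le k$, let $d_{2k+i}$ be an integer nearest to
$$(-1)^if_i\,\Gamma a^i/(2k+i)!,$$
and let all other $d_j$, $0\le j\le K$, be zero. Since $\Gamma a^i\le(Kh)^{2k+i}$ and $K^j/j!\le e^K$, we have $|d_j|\le C^Kh^j$.

For a positive integer $n$, obtain $\lambda^0$ by rounding down the masses of $n\nu^0$. By Step 1, the numbers
$$e_j=n\,m_j(\mu)-m_j(\lambda^0)+d_j$$
are integers. On $I$ we have $|\binom{r-a}j|\le(3Kh)^j/j!\le e^{3K}h^j$. Hence $|e_j|\le C^Kh^j$, uniformly in $n$.

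Lemma 3.3 gives a correction $\lambda$ on $J$ of total variation at most $C^Kh$. Since $\lambda^0\ge n\epsilon-1$ at each point of $J$, we can choose $n\le C^Kh$ so that $\lambda^0+\lambda\ge0$.

As $d_0=d_1=0$, this integer measure counts $n$ positive integers $x_1,\dots,x_n$ with mean $a$. For the sample $(x_1,1),\dots,(x_n,1)$ we have
$$n\,m_j(\nu-\mu)=d_j,\qquad0\le j\le K.$$

*Step 4: the sign changes.* Put $v=s+a$ and $H(v)=n\int(r+s)^{-1}d(\nu-\mu)$. The two measures have equal mass, so (1) gives $t(\bar R-1)=-sH(v)/n$. With $(v)_j=v(v+1)\cdots(v+j-1)$, Newton interpolation gives
$$\frac1{r+s}=\sum_{j=0}^K\frac{(-1)^jj!}{(v)_{j+1}}\binom{r-a}j+\frac{(-1)^{K+1}(K+1)!}{(v)_{K+1}(r+s)}\binom{r-a}{K+1}.$$

Take $2a\le v\le4a$. Integrate against $n(\nu-\mu)$ and multiply by $v^{2k+1}/\Gamma$. The result differs from $f(a/v)$ by three errors:

* Replacing $(v)_{j+1}$ by $v^{j+1}$ costs at most $C^Kh^{-2}$.
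* Rounding the $d_j$ costs at most $(k+1)K^{2k}/\Gamma\le C^K/h$.
* The remainder contributes at most $4n\,3^{K+1}(Kh)^{-2}\le C^K/h$.

For $A$ large enough, their sum is less than $1$. Hence $H$ changes sign at least $k$ times. With $A$ now fixed, $T=n(a+2)\le C^k$. $\square$

Theorems 3.2 and 3.4, together with Proposition 1.3, give the following.

**Corollary 3.5.** *Among samples with $0<b\le1$ and $T\le T_0$, the largest number of roots lies between $c\log T_0$ and $C\log T_0$ for all large $T_0$. The same holds for the number of local maxima of the likelihood in $\Theta$.*

## 4. A numerical example

Multiple roots already occur with small counts and $n=50$, one of the sample sizes used in [10].

| Observation | $(1,1)$ | $(3,1)$ | $(2,0)$ | $(3,0)$ |
|---|---|---|---|---|
| Frequency | 13 | 14 | 22 | 1 |

Here $a=2.04$ and $b=0.54$. With $q=(2.04-t)(0.54-t)$, we have exactly
$$\bar R(t)-1=\frac1{50}\Big(\frac{13}{q+t}+\frac{42}{q+3t}\Big)-1=-\frac{(t-0.04)(t-0.24)(t-0.34)(t-0.54)}{(q+t)(q+3t)}.$$
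The roots are $0.04$, $0.24$ and $0.34$. Each is simple, so each attracts Newton's iteration from nearby starting points. Only $0.24$ gives a local maximum of the likelihood.

## 5. Extensions: the case of large $b$

The upper bound of order $a^{1/4}$ holds for every fixed $b$. The lower bound does not.

**Theorem 5.1.** *There is a constant $b_0$ such that $\sup_{a\ge b}M(a,b)<\infty$ for every $b\ge b_0$.*

**Proof.** *Step 1: convergence to the semicircle.* Fix $b\ge1$, and suppose $N(Q)\to\infty$ along a sequence of distributions with smaller mean $b$. By Theorem 2.5, $a\to\infty$.

Fix an odd $k$, select $k$ roots, and put $w=(r/a)\prod_j(1-2u\rho_j+\rho_j^2)^{-1}$. This weight is positive for $r>0$. It tends to $1$ locally uniformly in $u$, because $\rho_j<\sqrt{b/a}$. By (1) and partial fractions,
$$\int u^iw\,d\nu=\int u^iw\,d\mu\longrightarrow b\int u^i\,d\omega,\qquad0\le i<k.$$
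The even moment of order $k-1$ gives uniform integrability of the lower powers. Since $k$ is arbitrary, every vague limit of $\nu$, in the variable $u$, has all the moments of $b\omega$ and so equals $b\omega$. The mass of $\nu$ is at most $b$, so the convergence is weak. In particular, $\nu(W^c)\to0$ for $W=\{r:|u|<2\}$.

*Step 2: a mixture of Hermite zeros.* Let $x\ge y>1024b$. If $4x\ge a$, Lemma 1.2(a),(b) places at least $y/1152$ zeros outside $W$. If $4x<a$, at least half the zeros are below $a/2$, and hence outside $W$ for large $a$. So the total contribution of these pairs to $\nu$ tends to zero.

For each $1\le y\le1024b$, consider the law under $Q$ of $(\max(X_1,X_2)-a)/\sqrt a$, restricted to the event $\min(X_1,X_2)=y$. These measures are tight, since a pair whose larger count lies outside $W$ has a zero outside $W$. Pass to limits $\tau_y$ along a subsequence.

Let $\eta_{y,1}>\dots>\eta_{y,y}$ be the zeros of $He_y$. In the variable $v=(r-a)/\sqrt a$, Lemma 1.2(d) gives
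$$\frac1{2\pi}\sqrt{(4b-v^2)_+}\,dv=\sum_y\sum_{i=1}^y\tau_y*\delta_{\eta_{y,i}},\qquad\sum_y\tau_y(\mathbb R)\le1.\tag5$$

*Step 3: (5) is impossible for large $b$.* Suppose it holds along a sequence $b\to\infty$. We use the classical expansion (Szegő [12], §6.32), valid for fixed $i$,
$$\eta_{y,i}=2\sqrt y-\{\alpha_i+o(1)\}y^{-1/6},$$
where $-\alpha_1>-\alpha_2>\cdots$ are the zeros of the Airy function. The differences $g_i=\alpha_i-\alpha_1$ are, to three decimals ([1], Table 10.13),
$$g_2=1.750,\qquad g_3=3.182,\qquad g_4=4.449,\qquad g_5=5.606 .$$

If $\tau_y\ne0$, the support in (5) forces $\eta_{y,1}\le2\sqrt b$, so $y\le(1+o(1))b$. Comparing masses gives $\sum y\,\tau_y(\mathbb R)=b$. Hence all but $o(1)$ of the mass of $\sum\tau_y$ comes from indices $y=(1+o(1))b$.

Change variable to $x=b^{1/6}(2\sqrt b-v)$ and restrict to $0\le x<5$. The left side of (5) converges to $\pi^{-1}\sqrt x\,dx$. In every translate on the right, the largest zero has $x\ge0$. By the expansion, each translate then has a bounded number of zeros in $[0,5)$, so the exceptional indices contribute $o(1)$.

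Let $\tau\ge0$ be a subsequential vague limit of $\sum_y\tau_y*\delta_{\eta_{y,1}}$ in the variable $x$. We obtain
$$\pi^{-1}\sqrt x\,dx=\tau*(\delta_0+\delta_{g_2}+\delta_{g_3}+\delta_{g_4})\quad\text{on }[0,5).$$
Solve this equation successively from the left. On $g_4<x<g_2+g_3$, the measure $\tau$ has density
$$\pi^{-1}\big(\sqrt x-\sqrt{x-g_2}-\sqrt{x-g_3}+\sqrt{x-2g_2}-\sqrt{x-g_4}\big).$$
At $x=4.9$ the expression in parentheses is less than $-0.3$. This contradicts $\tau\ge0$. $\square$

**Remark 5.2.** The proof gives no numerical value of $b_0$. It remains open exactly which $b>1$ allow an unbounded number of roots, and how $M(a,b)$ behaves when both means tend to infinity.
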